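# Learning in Constrained Markov Potential Games without a Uniform Slater's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Known sample complexity bounds for constrained Markov potential games use a feasible initial policy together with a uniform Slater's condition. For a single agent, one strictly feasible policy already gives a polynomial bound. We determine what it gives for several agents. Suppose the initial policy has slack $\zeta$ and its potential is within $\Delta$ of the maximum. Then the worst-case number of episodes needed to return an exactly feasible $\epsilon$-Nash equilibrium is $\zeta^{-2}e^{(2+o(1))\Delta/\epsilon}$, up to polynomial factors. An independent algorithm attains this bound. The lower bound holds for centralized learners in identical-interest games with one state, where only the stopping probability is unknown. Two agents already force an exponential rate. If policies may depend on a public signal with $L$ equally likely values, the exponent is divided by exactly $L$. Hence about $\log_2(1/\epsilon)$ public bits per episode are necessary and sufficient for polynomial sample complexity.

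## 1 INTRODUCTION

In a constrained Markov potential game (CMPG), the agents' incentives are described by one potential function, and their joint policy must keep a common expected cost below a threshold (Alatur et al., 2023). Jordan, Barakat and He (2024) showed that approximate constrained Nash equilibria (NE) of such games can be learned independently, with each agent seeing only the state, the cost, and its own actions and rewards.

Their analysis makes two assumptions on the constraint. The first is that the agents start from a strictly feasible policy. The second is a *uniform Slater's condition*, which requires a fixed amount of slack to be available near *every* strictly feasible policy. The first assumption concerns one policy and can be tested by running it. The second concerns the whole boundary of an unknown nonconvex set.

In a constrained Markov decision process (CMDP), the first assumption is enough. The agent can absorb estimation errors by mixing a little of the initial policy into its own. Several agents who randomize independently cannot form this mixture. We therefore ask:

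> *How many episodes does it take to learn a constrained NE when a **strictly feasible initial policy** is all that is assumed about the constraint?*

The answer is finite but exponential in $1/\epsilon$, and we find the constant in the exponent. Our contributions are the following.

- We give an independent algorithm whose final policy is a constrained $\epsilon$-NE with high probability. It uses $\zeta^{-2}e^{2\Delta/\epsilon}$ episodes up to a polynomial factor (Theorem 1).
- We show that every learner needs $\zeta^{-2}e^{(2-o(1))\Delta/\epsilon}$ episodes (Theorem 2). With only two agents, $e^{\Omega(\Delta/\epsilon)}$ episodes are still needed (Theorem 3).
- We prove all three bounds in the presence of a uniform public signal with $L$ values. Its effect is to replace $\Delta$ by $\Delta/L$, which determines how much correlation can substitute for the uniform condition (Corollary 1).

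**Table 1:** Sample complexity of constrained learning.

| Setting | Condition on the constraint | Samples |
|---|---|---|
| CMDP (Vaswani et al., 2022) | one strictly feasible policy | polynomial |
| CMPG (Alatur et al., 2023; Jordan et al., 2024) | uniform Slater | polynomial |
| CMPG (*this work*) | one strictly feasible policy | $e^{(2+o(1))\Delta/\epsilon}$ |
| CMPG with $L$ signals (*this work*) | one strictly feasible policy | $e^{(2+o(1))\Delta/(L\epsilon)}$ |

**Related Works.** We know of no earlier sample bound for general CMPGs under strict feasibility alone, and of no earlier superpolynomial lower bound in this setting. The closest results are the following.

**CMPGs.** Alatur et al. (2023) extend the coordinate ascent method of Song et al. (2022). Their bounds assume that each agent can secure a fixed slack against every policy of the others. Jordan et al. (2024) obtain an in-expectation guarantee from $\tilde O(\epsilon^{-7})$ samples under the uniform condition above. Fan et al. (2026) need only one strictly feasible policy, but assume factored dynamics and agent-wise additive costs. They bound Lagrangian stationarity and the constraint violation of a mixture of policies.

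**Log Barriers.** Jordan and Kamgarpour (2025) observed that adding a logarithmic barrier to all utilities preserves the potential structure and yields approximate constrained NE. We use this idea. With exact gradients, they obtain $O(\epsilon^{-3})$ iterations under a uniform Mangasarian–Fromovitz condition, which keeps the iterates away from the boundary. Without such a condition, the barrier guarantees only an exponentially small slack. Our lower bounds show that this is inherent in the games.

**Exact Feasibility and Shared Randomness.** Vaswani et al. (2022) prove that exact feasibility in CMDPs costs $\tilde\Theta(\zeta^{-2}\epsilon^{-2})$ samples, as a function of $\epsilon$ and the Slater constant $\zeta$. Equilibria with public signals go back to Aumann (1974). Foster et al. (2023) show that shared randomness affects the tractability of learning in unconstrained general-sum Markov games. Our hard games are trivial once the constraint is removed.

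## 2 PRELIMINARIES

We use the random stopping model of Jordan et al. (2024), with rewards being maximized. There are $m$ agents, $S$ states, and at most $A$ actions per agent. An episode starts from $s_0\sim\mu$. After joint action $a$ in state $s$, agent $i$ receives $r_i(s,a)\in[0,1]$ and all agents incur the cost $c(s,a)\in[0,1]$. The episode then stops with probability $\kappa_{s,a}\ge 1/H$, and otherwise moves to a random next state.

**Policies and Value Functions.** A joint policy $\pi=(\pi_1,\dots,\pi_m)$ is a product of stationary randomized policies. Its expected total rewards and cost are $V_{r_i}(\pi),V_c(\pi)\in[0,H]$. Given a threshold $\alpha$, its *slack* is
$$\sigma(\pi):=\alpha-V_c(\pi),$$
and $\pi$ is *feasible* if $\sigma(\pi)\ge0$. Let $d^\pi(s)$ be the expected number of visits to $s$. As in Jordan et al. (2024), we assume a finite mismatch coefficient $D$, so that $d^\pi(s)\le D\mu(s)$ for all $\pi$ and $s$.

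**Constrained MPGs and Nash Equilibria.** We assume a potential $\Phi$ satisfying
$$V_{r_i}(\pi_i',\pi_{-i})-V_{r_i}(\pi)=\Phi(\pi_i',\pi_{-i})-\Phi(\pi)$$
for all $i,\pi,\pi_i'$. A feasible $\pi$ is a *constrained $\epsilon$-NE* if this difference is at most $\epsilon$ whenever $(\pi_i',\pi_{-i})$ is feasible.

For fixed $\pi_{-i}$, agent $i$ faces an MDP, in which the occupancy measures of stationary policies form a polytope (Altman, 1999). Hence for any $\pi_i'$ and $h\in[0,1]$, agent $i$ has a policy at which each of $V_{r_i}$, $\sigma$ and $\Phi$ equals $(1-h)$ times its value at $\pi$ plus $h$ times its value at $(\pi_i',\pi_{-i})$. We call this policy the *$h$-mixture*.

**Public Signals.** For an integer $L\ge1$, the game $\mathcal G^L$ is obtained from $\mathcal G$ by drawing a uniform $z\in[L]$ at the start of each episode and appending it to the state. The signal has no effect on rewards, costs or transitions. A policy of $\mathcal G^L$ is a list $(\pi[1],\dots,\pi[L])$ of policies of $\mathcal G$, and its values, slack and potential are averages over the list. Thus $\mathcal G^L$ is a CMPG with the same $H$ and $D$. The standard problem is the case $L=1$.

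**Independent Learning Protocol.** Each agent observes the states, the costs, and its own actions and rewards, and may toss private coins. The agents know $m,S,A,H,D,L,\alpha$ and run the same algorithm. They do not communicate.

**Assumption 1.** Each agent holds its part of a policy $\pi^{(0)}$ of $\mathcal G$. The agents know $\zeta\in(0,1]$ and $\Delta>0$ such that $\sigma(\pi^{(0)})\ge\zeta$ and $\max_\pi\Phi(\pi)-\Phi(\pi^{(0)})\le\Delta$.

The choice $\Delta=mH$ is always valid. In $\mathcal G^L$, the policy $\pi^{(0)}$ is played at every signal. Throughout, $\epsilon\in(0,1]$ and
$$u:=\frac{\Delta}{L\epsilon}.$$

## 3 INDEPENDENT BARRIER ALGORITHM WITH RESETS

Confirming from samples that a policy with slack $\sigma$ is feasible takes about $\sigma^{-2}$ episodes. We therefore first ask how much slack an approximate equilibrium can be guaranteed to have.

**Proposition 1.** *Under Assumption 1, $\mathcal G^L$ has a constrained $\epsilon$-NE with slack at least $\zeta e^{-u}/L$.*

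*Proof.* By compactness, $\Phi+\epsilon\log\sigma$ has a maximizer $\pi$ on $\{\sigma>0\}$. Suppose a feasible deviation gains $G$. Its $h$-mixture gains $hG$ and has slack at least $(1-h)\sigma(\pi)$, so $hG+\epsilon\log(1-h)\le0$. Letting $h\to0$ gives $G\le\epsilon$.

Now *reset* the component $\pi[z]$ of smallest slack to $\pi^{(0)}$. This lowers $\Phi$ by at most $\Delta/L$, and the new slack is at least $(1-1/L)\sigma(\pi)+\zeta/L\ge\zeta/L$. Maximality gives $\epsilon\log\sigma(\pi)\ge\epsilon\log(\zeta/L)-\Delta/L$. ∎

Algorithm 1 uses the two moves in this proof. Three devices make them available to independent learners.

- **Rare activation.** Simultaneous changes by two agents can have a joint effect on the cost that far exceeds the slack. Each agent therefore explores and updates only when a rare private coin tells it to. This is a form of inertia, as in Arslan and Yüksel (2017).
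- **Common tests.** A reset requires all agents to move together. It is triggered only by observed costs and signals, which are the same for everyone.
- **Moving thresholds.** The thresholds for changing the policy become slightly harder to meet in each round. A policy that passes all tests once is then kept until the end.

The barrier is the concave, increasing, $(2/\beta)$-Lipschitz function
$$\ell(x):=\begin{cases}\log x,&x\ge\beta/2,\\ \log(\beta/2)+2x/\beta-1,&x<\beta/2.\end{cases}$$
Appendix A specifies the parameters $\beta,\tau,g,p,T,B$ and the estimators.

> **Algorithm 1** (run by each agent $i$)
>
> Set $\pi_i\leftarrow\pi_i^{(0)}$. For $t=1,\dots,T$:
>
> 1. Become *active* with probability $p$. Play $B$ episodes, using uniformly random actions if active and $\pi_i$ otherwise.
> 2. **Update.** If active, form estimates $\hat V(\cdot)$ and $\hat\sigma(\cdot)$ of $V_{r_i}(\cdot,\pi_{-i})$ and $\sigma(\cdot,\pi_{-i})$, and set $\hat F=\hat V+\tau\ell(\hat\sigma)$. If $\max\hat F-\hat F(\pi_i)>g_t:=g(1+t/T)$, replace $\pi_i$ by a maximizer of $\hat F$.
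> 3. Play $\pi_i$ for $B$ more episodes. From their signals $z_b$ and total costs $C_b$, compute $\hat\sigma_z=\alpha-\frac LB\sum_b\mathbf 1\{z_b=z\}C_b$ for each $z\in[L]$.
> 4. **Reset.** If $\frac1L\sum_z\hat\sigma_z<\beta_t:=\beta(2-t/T)$, set $\pi_i[z^*]\leftarrow\pi_i^{(0)}$, where $z^*$ is the smallest minimizer of $\hat\sigma_z$.
>
> Output $\pi_i$.

## 4 CONVERGENCE ANALYSIS AND SAMPLE COMPLEXITY

**Upper Bound.** Our first result needs no condition on the constraint beyond Assumption 1.

**Theorem 1.** *Let Assumption 1 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 outputs a constrained $\epsilon$-NE of $\mathcal G^L$. The number of episodes is at most*
$$\zeta^{-2}e^{2u}\cdot\mathrm{poly}\big(m,S,A,H,D,L,\Delta,1/\epsilon,1/\delta,\log(1/\zeta)\big).$$

*Proof idea.* Every update and every reset raises $\Phi+\tau\ell(\sigma)$ by an inverse polynomial amount, so polynomially many rounds suffice. Each round needs estimates of accuracy $\zeta e^{-u}/\mathrm{poly}$. We take $\tau=(1-O(1/u))\epsilon$, so that only an additive constant is lost in the exponent. The full proof is in Appendix B.1.

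**Lower Bounds.** Here a learner may be centralized, may observe everything, and may use arbitrary adaptive and correlated behavior during its $N$ episodes. It *solves* a family of games if, for each $\mathcal G$ in the family, it outputs a constrained $\epsilon$-NE of $\mathcal G^L$ with probability at least $3/4$.

A *stopping pair* consists of two single-state identical-interest games that differ only in their stopping probability. Both must have $H,D\le2$ and satisfy Assumption 1 with the same $\pi^{(0)},\zeta,\Delta$.

**Theorem 2.** *Let $\Delta\le2$, $u\ge100$ and $\zeta\le1/4$. There is a stopping pair with $\lceil u^{3/2}\rceil$ agents and two actions per agent such that every learner solving it has*
$$N\ge\frac{1}{16\zeta^2}\exp\Big(2u-6\sqrt{u\log u}\Big).$$

**Theorem 3.** *Let $\Delta\le2$, $u\ge750$ and $\zeta\le1/u$. There is a stopping pair with two agents and at most $u$ actions per agent such that every learner solving it has*
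$$N\ge\frac{e^{u/125}}{1100\,\zeta^2}.$$

*Proof idea.* Section 5 describes games in which *every* constrained $\epsilon$-NE has exponentially small slack. Slightly lowering the stopping probability makes all these policies infeasible, so the learner must detect the change. The full proofs are in Appendices B.2–B.4.

**Corollary 1.** *Fix $\Delta\le2$ and $\zeta\le1/4$. For $L\le1/\epsilon$, let $N^*(\epsilon,L)$ be the least number of episodes needed to solve all CMPGs satisfying Assumption 1 with $H,D\le2$ and $m,S,A\le(\Delta/\epsilon)^2$. For every fixed $L$,*
$$\lim_{\epsilon\to0}\ \epsilon\log N^*(\epsilon,L)=\frac{2\Delta}{L}.$$
*If $L$ depends on $\epsilon$, then $N^*$ is polynomial in $1/\epsilon$ if and only if $L=\Omega\big(1/(\epsilon\log(1/\epsilon))\big)$. Both statements hold for independent and for centralized learners.*

*Proof.* Theorem 1 gives $\log N^*\le2u+O(\log(1/\epsilon))$. For $u\ge100$, Theorem 2 gives $\log N^*\ge2u-6\sqrt{u\log u}$. These bounds yield the limit. They also show that $N^*$ is polynomial exactly when $u=O(\log(1/\epsilon))$. ∎

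**Remark 1.** The scope of these results is as follows.

- The learner must commit to one policy, which must itself be feasible, as in Alatur et al. (2023). The lower bounds do not cover a polynomially small constraint violation. Nor do they cover feasibility in expectation over the learner's randomness, which is the form of the guarantee in Jordan et al. (2024).
- For $L>1$, the output is an equilibrium of the game with signals. Shared randomness helps only if the final policy may use it, since the lower bounds already allow it during learning.
- Algorithm 1 may violate the constraint while exploring. Its polynomial factor is large and has not been optimized.

## 5 HARD GAMES

We specify each game by a *template*. This consists of action sets, a common payoff $\rho(a)\in[0,1]$, and a margin $w(a)\in\mathbb R$ with $w(0,\dots,0)=1$. For a list $\pi$ of $L$ mixed profiles, $\rho(\pi)$ and $w(\pi)$ denote expectations averaged over the list. The constraint is $w(\pi)\ge0$.

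**Pollution with Capped Demand.** We adapt the pollution model of Narasimha et al. (2022), which Jordan et al. (2024) use in their simulations. Each factory chooses clean ($a_i=0$) or dirty ($a_i=1$) production. One dirty factory is enough to pollute, and at most $k$ units of extra output can be sold:
$$\rho(a)=\frac1k\min\Big\{\sum_ia_i,\ k\Big\},\qquad w(a)=\prod_i(1-a_i).\tag{1}$$
We choose $k$ just below $u$, so that one unit is worth slightly more than the equilibrium tolerance. At an approximate equilibrium, the expected number of dirty factories must then be about $u$ or more. By independence, all factories are clean with probability at most about $e^{-u}$.

**A Ladder for Two Agents.** Each agent chooses a height in $\Gamma=\{0,0.01,0.02,\dots,n\}$, and
$$\rho(x,y)=\frac{x+y}{2n},\qquad w(x,y)=\frac{e^{-x}+e^{-y}}2-2(y-x)(e^{-x}-e^{-y}).\tag{2}$$
The constraint keeps the agents close together, and the available margin decays exponentially as they climb. The difficulty lies in mixed policies. By placing a tiny probability on a low height, one agent can use up the margin and block the other at almost no loss of payoff. Lemma 3 shows that the two agents can never block each other at the same time.

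In both games, every approximate equilibrium has margin $e^{-\Omega(u)}$. In the first, the margin is at most $e^{-(1-o(1))u}$, so the exponent in Proposition 1 is sharp.

## 6 CONCLUSION

A strictly feasible initial policy makes constrained NE of CMPGs learnable by independent agents. The sample complexity is exponential in $\Delta/\epsilon$ as soon as there are two agents, and centralizing the learning does not improve the worst-case exponent. A public signal with $L$ values divides that exponent by $L$.

Our matching lower bound uses a growing number of agents. For exactly two agents, we place the constant multiplying $u$ between $1/125$ and $2$, and its value remains open. It is also open whether the same exponent can be reached while staying feasible in every episode.

### References

Alatur, P., Ramponi, G., He, N., and Krause, A. (2023). Provably learning Nash policies in constrained Markov potential games. arXiv:2306.07749.

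Altman, E. (1999). *Constrained Markov Decision Processes*. Chapman & Hall/CRC.

Arslan, G. and Yüksel, S. (2017). Decentralized Q-learning for stochastic teams and games. *IEEE Transactions on Automatic Control*, 62(4).

Aumann, R. J. (1974). Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*, 1(1).

Fan, C., Cao, X., and Wei, H. (2026). Distributed natural policy gradient primal-dual methods for constrained multi-agent reinforcement learning. arXiv:2612.10422.

Foster, D. J., Golowich, N., and Kakade, S. M. (2023). Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*.

Jordan, P., Barakat, A., and He, N. (2024). Independent learning in constrained Markov potential games. *AISTATS*. arXiv:2402.17885.

Jordan, P. and Kamgarpour, M. (2025). Nash equilibria in games with playerwise concave coupling constraints: Existence and computation. arXiv:2509.14032.

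Kearns, M. and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49.

Narasimha, D., Lee, K., Kalathil, D., and Shakkottai, S. (2022). Multi-agent learning via Markov potential games in marketplaces for distributed energy resources. *CDC*.

Song, Z., Mei, S., and Bai, Y. (2022). When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*.

Vaswani, S., Yang, L. F., and Szepesvári, C. (2022). Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*.

# Supplementary Materials

## A PARAMETERS AND ESTIMATORS

The barrier parameters are
$$h=\frac1{4u+4},\qquad \tau=(1-h)^2\epsilon,\qquad g=\frac{\epsilon h^2}3,\qquad \beta=\frac{\zeta\epsilon e^{-u}}{50LH}.$$
The schedule is given by
$$M=\Big\lceil\frac{2\big(\Delta+\epsilon\log(1+H/\zeta)\big)}{g}\Big\rceil+1,\quad \lambda=\log\frac{3mM}{\delta},\quad p=\frac{\delta}{3m^2M\lambda},\quad J=\Big\lceil\frac\lambda p\Big\rceil,\quad T=MJ.$$
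With $\bar S=SL$, the accuracy and batch size are
$$\omega=\frac{\beta g}{12\epsilon T},\qquad B=\Big\lceil\frac{1300\,TD^2\bar S^6A^3H^2}{\delta\omega^2}\Big\rceil.$$
Since $h\le1/4$, we have $(1-h)^{-2}\le1+4h$. It follows that
$$\epsilon/2\le\tau\le\epsilon,\qquad \Delta/L\le\tau(u+1),\qquad \beta\le\min\{\epsilon,\zeta\},\qquad \omega\le\frac{\beta}{8T}.\tag{3}$$

**The Estimator in Line 2.** Suppose agent $i$, with $A_i$ actions, is the only active agent. It faces an MDP on $\bar S$ states. Denote its initial distribution by $\mu$, its mean reward and cost by $r$ and $c$, and its probability of continuing to $s'$ by $Q(s'|s,a)$. Encode this MDP by the vector
$$\xi=\big(\mu(s),\ \mu(s)Q(s'|s,a),\ \mu(s)r(s,a),\ \mu(s)c(s,a)\big)_{s,a,s'}.$$
The first step of an episode gives unbiased estimates of these coordinates, with values in $[0,A]$. They are $\mathbf 1\{s_0=s\}$ and the products of $A_i\mathbf 1\{s_0=s,a_{i,0}=a\}$ with $\mathbf 1\{s_1=s'\}$, with the first reward, and with the first cost.

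The agent averages these estimates over the batch. Among all MDPs with rewards and costs in $[0,1]$ and stopping probabilities at least $1/H$, it selects one whose encoding is closest to the average in the sup norm. The functions $\hat V$ and $\hat\sigma$ are the value and slack in this model. Fitting the model is a linear program, and maximizing $\hat F$ is a convex program in the occupancy measure.

**Lemma 1.** *Condition on the past and on the set of active agents in a round, and suppose this set has at most one element. With probability at least $1-\delta/(3T)$, the functions $\hat V,\hat\sigma$ of the active agent, if any, are uniformly $\omega$-accurate, and each $\hat\sigma_z$ is within $\omega$ of the slack of the component played at signal $z$ in line 3.*

*Proof.* Put $\nu=\omega/(10D\bar S^2H)$. The vector $\xi$ has at most $4\bar S^2A$ coordinates. By Chebyshev's inequality, all their averages are $\nu$-accurate except with probability
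$$\frac{4\bar S^2A^3}{B\nu^2}=\frac{400D^2\bar S^6A^3H^2}{B\omega^2}.$$
In that case the fitted encoding is within $2\nu$ of $\xi$. Hence, entrywise,
$$\mu|\hat Q-Q|\le|\hat\mu\hat Q-\mu Q|+|\mu-\hat\mu|\hat Q\le4\nu,$$
and likewise $\mu|\hat r-r|\le4\nu$ and $\mu|\hat c-c|\le4\nu$.

We now argue as in the simulation lemma of Kearns and Singh (2002). Fix any $\pi_i'$. Let $\hat v\in[0,H]^{\bar S}$ be its value vector in the fitted model, and let $d\le D\mu$ be its true visitation vector. Subtracting the two Bellman equations gives
$$\hat V-V=\langle\hat\mu-\mu,\hat v\rangle+\sum_{s,a}d(s)\pi_i'(a|s)\Big[(\hat r-r)(s,a)+\big\langle(\hat Q-Q)(\cdot|s,a),\hat v\big\rangle\Big].$$
The absolute value is at most $2\nu\bar SH+4\nu D\bar S(1+\bar SH)\le\omega$. The same bound holds for the cost.

In line 3, the episode length has second moment at most $2H^2$ given the signal. So $\hat\sigma_z$ is unbiased with variance at most $2LH^2/B$, and all $L$ estimates are $\omega$-accurate except with probability $2L^2H^2/(B\omega^2)$. The two failure probabilities sum to at most $\delta/(3T)$. ∎

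## B PROOFS FOR SECTION 4

### B.1 Proof of Theorem 1

Define
$$\Psi=\Phi+\tau\ell(\sigma),\qquad G_i(\pi)=\max_{\pi_i'}\Psi(\pi_i',\pi_{-i})-\Psi(\pi).$$

**Step 1: The good event.** Divide the rounds into $M$ blocks of length $J$.

- The probability that some round has two or more active agents is at most $Tm^2p^2/2\le M\lambda m^2p=\delta/3$.
- The probability that some agent is inactive throughout some block is at most $mMe^{-pJ}\le\delta/3$.
- By Lemma 1, the probability of an inaccurate estimate in some round with at most one active agent is at most $\delta/3$.

Assume from now on that none of these events occurs. By (3), every $\hat F$ is then uniformly within
$$\omega+2\tau\omega/\beta\le3\epsilon\omega/\beta=g/(4T)$$
of $(V_{r_i}+\tau\ell(\sigma))(\cdot,\pi_{-i})$. By the potential property, the estimated gain in line 2 is within $g/(2T)$ of $G_i(\pi)$, and each update raises $\Psi$ by at least $g/2$.

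**Step 2: Resets raise $\Psi$.** All agents compute the same numbers $\hat\sigma_z$, so they reset together and at the same signal. We show by induction that every round starts with $\sigma(\pi)\ge7\beta/8$. This holds in the first round by (3).

Let $\pi'$ be the policy after line 2. We have $\Psi(\pi')\ge\Psi(\pi)$, and a unilateral change raises $\Phi$ by at most $H$. Hence $\ell(\sigma(\pi'))\ge\log(\beta/2)-H/\tau$. Since $\ell(x)\le\log(\beta/2)+2x/\beta-1$ for all $x$,
$$\sigma(\pi')\ge-\frac{\beta H}{2\tau}\ge-\frac{\beta H}{\epsilon}.$$

If there is no reset, then $\sigma(\pi')\ge\beta_t-\omega\ge7\beta/8$, as required.

If there is a reset, then both $\sigma(\pi')$ and $\sigma(\pi'[z^*])$ are at most $\beta_t+\omega\le3\beta$. The resulting policy $\pi''$ satisfies
$$\sigma(\pi'')\ge-\frac{\beta H}{\epsilon}+\frac{\zeta-3\beta}{L}\ge\frac\zeta L-\frac{4\beta H}{\epsilon}\ge\frac{\zeta}{2L}\ge25e^u\beta.$$
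This completes the induction. Moreover, by (3) and $25/3>e^2$,
$$\Psi(\pi'')-\Psi(\pi')\ge\tau\log\frac{25e^u}{3}-\frac\Delta L\ge\tau(u+2)-\tau(u+1)\ge\frac g2.$$

**Step 3: The policy stops changing.** Every policy has $\sigma(\pi)\le\sigma(\pi^{(0)})+H$, so
$$\Psi(\pi)-\Psi(\pi^{(0)})\le\Delta+\epsilon\log(1+H/\zeta).$$
There are therefore at most $M-1$ updates and resets in total, and some block contains none. Let $\pi^*$ be the policy during that block.

Each agent $i$ was active in some round $t$ of the block, so $G_i(\pi^*)\le g_t+g/(2T)$. In any later round $t'$ that starts at $\pi^*$, its estimated gain is at most $g_t+g/T\le g_{t'}$, and it does not update.

Similarly, $\sigma(\pi^*)\ge\beta_t-\omega$. Later estimates of this slack are at least $\beta_t-2\omega\ge\beta_{t'}$, so no reset occurs. The output is therefore $\pi^*$, and
$$\sigma(\pi^*)\ge7\beta/8,\qquad G_i(\pi^*)\le3g=\epsilon h^2\quad\text{for all }i.$$

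**Step 4: The output is an equilibrium.** Suppose a feasible deviation from $\pi^*$ gains $G$. Its $h$-mixture has slack at least $(1-h)\sigma(\pi^*)\ge\beta/2$, a range in which $\ell=\log$. Thus $hG+\tau\log(1-h)\le\epsilon h^2$. Using $-\log(1-h)\le h/(1-h)$, we obtain
$$G\le\epsilon h+\frac{\tau}{1-h}=\epsilon.$$

The algorithm uses $2TB$ episodes. The number $T$ is polynomial in the parameters listed in the theorem, and $1/\omega$ is $e^u/\zeta$ times such a polynomial. This gives the stated bound. ∎

### B.2 From Small Slack to a Lower Bound

Call a template *$\theta$-thin* if $w(\pi)<\theta$ for every feasible $\pi$ at which no feasible unilateral deviation raises $\rho$ by more than $(1+\theta)/(Lu)$.

**Lemma 2.** *Suppose a template is $\theta$-thin with $0<\theta\le1/2$. Let $\Delta\le2$ and $\zeta\le1/(4\|w\|_\infty)$. Then there is a stopping pair with the same action sets such that every learner solving it has $N\ge1/(16\zeta^2\theta^2)$.*

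*Proof.* Since $\|w\|_\infty\ge1$, we have $\zeta\le1/4$. Put $\eta=\theta\zeta\le1/8$, and use one state with
$$r_i=\Delta\rho/2,\qquad c=\tfrac12+\eta-\zeta w,\qquad\alpha=1.$$
Rewards and costs lie in $[0,1]$. The stopping probability is $\kappa=\frac12+\eta$ in $\mathcal G_0$ and $\kappa=\frac12$ in $\mathcal G_1$. Both games have the potential $\Delta\rho(\pi)/(2\kappa)\in[0,\Delta]$. Their slacks are
$$\sigma_0(\pi)=\frac{\zeta w(\pi)}{1/2+\eta},\qquad \sigma_1(\pi)=2\zeta\big(w(\pi)-\theta\big).$$
The profile $(0,\dots,0)$ has slack at least $\zeta$ in both, so the games form a stopping pair.

Feasibility in $\mathcal G_0^L$ is the same as feasibility in the template. At a constrained $\epsilon$-NE of $\mathcal G_0^L$, a feasible deviation raises $\rho$ by at most $(1+2\eta)\epsilon/\Delta\le(1+\theta)/(Lu)$. Hence such a policy has $w(\pi)<\theta$. In contrast, every feasible policy of $\mathcal G_1^L$ has $w(\pi)\ge\theta$. The event that the learner's output satisfies $w<\theta$ thus has probability at least $3/4$ under $\mathcal G_0$ and at most $1/4$ under $\mathcal G_1$.

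The output is a function of the $N$ episode lengths and of independent randomness whose law is the same in both games. The lengths are independent geometric variables, each with Kullback–Leibler divergence
$$\frac{\mathrm{kl}(\frac12+\eta,\frac12)}{\frac12+\eta}\le8\eta^2.$$
Pinsker's inequality gives $8N\eta^2\ge2(1/2)^2$, which is the claim. ∎

### B.3 Proof of Theorem 2

Use template (1) with
$$m=\lceil u^{3/2}\rceil,\qquad k=\lfloor u-3\sqrt u\rfloor,\qquad\theta=\exp\big(-u+3\sqrt{u\log u}\big).$$
For $u\ge100$ we have $\theta\le e^{-u/3}\le u^{-1/2}$. Since $\|w\|_\infty=1$, by Lemma 2 it suffices to show that the template is $\theta$-thin.

All policies are feasible because $w\ge0$. Let $\pi$ be a policy at which no deviation gains more than $(1+\theta)/(Lu)$, and fix a signal $z$. Under $\pi[z]$, let $x_i=\mathbb P(a_i=1)$, $K=\sum_ia_i$ and $\bar K=\sum_ix_i$.

By always choosing $a_i=1$ at signal $z$, agent $i$ gains $\mathbb P(a_i=0,\,K<k)/(Lk)$. Therefore
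$$1-x_i-\mathbb P(K\ge k)\le\frac{k(1+\theta)}u\le\Big(1-\frac3{\sqrt u}\Big)\Big(1+\frac1{\sqrt u}\Big)\le1-\frac2{\sqrt u}.$$

If $\mathbb P(K\ge k)\le u^{-1/2}$, then every $x_i\ge u^{-1/2}$, and so $\bar K\ge u$.

Suppose instead that $\mathbb P(K\ge k)>u^{-1/2}$. Then either $\bar K\ge k$, or the Chernoff bound gives
$$u^{-1/2}<e^{k-\bar K}(\bar K/k)^k\le\exp\Big(-\frac{(k-\bar K)^2}{2k}\Big),$$
where the last step uses $y+\log(1-y)\le-y^2/2$ with $y=1-\bar K/k$.

In all cases,
$$\bar K>k-\sqrt{u\log u}\ge u-3\sqrt{u\log u},$$
because $3\sqrt u+1\le2\sqrt{u\log u}$. Hence $w(\pi[z])=\prod_i(1-x_i)\le e^{-\bar K}<\theta$. Averaging over $z$ completes the proof. ∎

### B.4 Proof of Theorem 3

The margin in (2) is $w=2W$, where
$$W(x,y)=f(x,y)+f(y,x),\qquad f(x,y)=e^{-x}\big(\tfrac14+x-y\big).$$
The function $f$ is affine in $y$. As a function of $x$, it is concave and increasing on $x\le y+\frac34$, and it attains its global maximum $e^{-y-3/4}$ at $x=y+\frac34$. Thus $x\mapsto f(\min\{x,y+\frac34\},y)$ is a concave majorant. For a finitely supported random variable $X$ with mean $\bar x$, Jensen's inequality gives
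$$\mathbb Ef(X,y)\le e^{-y-3/4}\ \text{ for all }y,\qquad \mathbb Ef(X,y)\le f(\bar x,y)\ \text{ if }\bar x\le y+\tfrac34.\tag{4}$$

**Lemma 3.** *Let $X,Y$ be independent random elements of $\Gamma$ with means $\bar x,\bar y$.*

*(a) We have $\mathbb EW(X,Y)\le e^{-\max\{\bar x,\bar y\}}$.*

*(b) There are $x',y'\in\Gamma$ with $x'\ge\min\{\bar x+0.01,n\}$ and $y'\ge\min\{\bar y+0.01,n\}$ such that*
$$\mathbb EW(x',Y)+\mathbb EW(X,y')\ge\tfrac95\,\mathbb EW(X,Y).$$

*Proof.* (a) For each fixed $y$, (4) gives
$$\mathbb EW(X,y)\le e^{-y-3/4}+e^{-y}\big(\tfrac14+y-\bar x\big)\le e^{-y}(1+y-\bar x)\le e^{-\bar x}.$$
Average over $y$, and then exchange the roles of the agents.

(b) By symmetry, assume $b:=\bar y-\bar x\ge0$. Let $y'$ be the smallest point of $\Gamma$ that is at least $\min\{\bar y+0.01,n\}$. If $b\le\frac12$, define $x'$ from $\bar x$ in the same way. If $b>\frac12$, let $x'$ be the largest point of $\Gamma$ that is at most $\bar x+0.4$, noting that $\bar x+0.4<n$.

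Write $d=x'-\bar x$ and $d'=y'-\bar y$. Then $d'\in[0,0.02]$. Also $d\in[0,0.02]$ if $b\le\frac12$, and $d\in[0.39,0.4]$ otherwise.

Translating all heights multiplies $W$ by a positive constant, so we may compute with $\bar x=0$ and $\bar y=b$. Let $R$ be the left side minus the right side of the claimed inequality. By independence, and because $f$ is affine in its second argument,
$$R=f(d,b)+f(b+d',0)-\tfrac45\,\mathbb Ef\big(X,\,b-\tfrac54d'\big)-\tfrac45\,\mathbb Ef\big(Y,\,-\tfrac54d\big).\tag{5}$$
By the second bound in (4), the third term, including its sign, is at least
$$-\tfrac45f(0,b)-d'=0.8b-0.2-d'.$$

*Case $b\le\frac12$.* The second bound in (4) also applies to the fourth term, which is therefore at least $-\frac45f(b,0)-d$. Monotonicity gives $f(d,b)\ge f(0,b)$ and $f(b+d',0)\ge f(b,0)$. Hence
$$R\ge\tfrac15W(0,b)-d-d'.$$
The function $W(0,b)=\frac14-b+e^{-b}(\frac14+b)$ is decreasing for $b\ge0$, and $W(0,\frac12)>0.2$. So $R\ge0.04-0.04=0$.

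*Case $b>\frac12$.* We first check that
$$f(t,0)\ge0.49-0.12t\qquad\text{for all }t\ge\tfrac12.\tag{6}$$
On $t\ge\frac74$, the function $f(t,0)$ is convex. There it lies above its tangent at $t=3$, which is $e^{-3}(10-\frac94t)\ge0.49-0.12t$. On $[\frac12,\frac74]$ it is concave, so it suffices to check the remaining endpoint, where $f(\frac12,0)>0.45$. This proves (6).

We now bound the four terms of (5).

- Since $0.67<e^{-0.39}<0.68$, the first is at least $f(0.39,b)=e^{-0.39}(0.64-b)\ge0.42-0.68b$.
- By (6), the second is at least $0.48-0.12b$.
- The third is at least $0.8b-0.22$.
- By the first bound in (4), the fourth is at least $-\frac45e^{-1/4}>-0.63$.

Adding these gives $R\ge0.05$. ∎

*Proof of Theorem 3.* Use template (2) with $n=\lfloor u/250\rfloor\ge3$ and $\theta=3e^{-n}<1/4$. Each agent has $100n+1\le u$ actions. Also $\|w\|_\infty\le2n$, so $\zeta\le1/u\le1/(4\|w\|_\infty)$.

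We show that the template is $\theta$-thin. Let $\pi$ be feasible, and suppose no feasible deviation gains more than $(1+\theta)/(Lu)$. Apply Lemma 3(b) at every signal $z$. This gives a deviation $(x'_z)_z$ for agent 1 and a deviation $(y'_z)_z$ for agent 2. Their margins sum to at least $\frac95w(\pi)\ge0$, so one of them is feasible. By symmetry, suppose it is that of agent 1.

This deviation does not lower the mean height $\bar x_z$ at any signal. If $\bar x_z\le n-0.01$ for some $z$, it raises $\rho$ by at least
$$\frac1{200nL}\ge\frac5{4Lu}>\frac{1+\theta}{Lu},$$
which is a contradiction. Hence $\bar x_z>n-0.01$ for all $z$, and Lemma 3(a) gives $w(\pi)\le2e^{0.01-n}<\theta$.

Lemma 2 now yields
$$N\ge\frac{e^{2n}}{144\,\zeta^2}\ge\frac{e^{u/125}}{144e^2\zeta^2}\ge\frac{e^{u/125}}{1100\,\zeta^2}.\qquad∎$$
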